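# The Sample Complexity of Capacity Allocation from Partially Logged Requests

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In this paper we determine how many past flights are needed to set near-optimal protection levels when only part of their demand was recorded. The setting is the single-leg capacity allocation problem, with capacity $C$ and $M$ fare classes whose integer demands are independent. Each past request, accepted or not, was logged independently with a known probability $q\in(0,1)$. We write $\varepsilon=(1-q)/q$ for the odds that a request is missed, and prove three pairs of matching bounds.

1. **Arbitrary demand.** To earn a fraction $1-\alpha$ of the optimal revenue for all distributions and capacities, $\exp(\Theta(\varepsilon/\alpha))$ flights are necessary and sufficient, up to a factor polynomial in $1/\alpha$, $M$ and the fare ratio. In particular, no polynomial uniform bound exists for any fixed $q<1$.
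2. **A given capacity.** With $N$ flights, the best worst-case loss is $\Theta(\sqrt{\varepsilon C/\ln N})$ times the highest fare, with constants independent of $M$. This holds when $N\ge (MC)^K$ and $K\le(\ln N)/\varepsilon\le C/K$, for an absolute constant $K$.
3. **Mixed Poisson demand.** If each demand is Poisson with an arbitrary random mean, polynomial bounds return. For fixed $q$, $M$, fare ratio and confidence, the sample complexity is $\alpha^{-2/q+o(1)}$.

The upper bounds hold for any fares and any booking order of the classes. The lower bounds hold already for two classes with fares 2 and 1, the low fare booking first.

The capacity allocation problem goes back to Littlewood [12] and Belobaba [2]. Brumelle and McGill [3] and Robinson [17] characterized its solution for known distributions, and van Ryzin and McGill [18] learned that solution adaptively. Lee, Huh and Levi [11] proved a distribution-free sample bound that is polynomial in $M$ and the fare ratio and of order $\alpha^{-2}$. Their bound requires uncensored demand samples, which they propose to obtain from the search logs of travel websites. A website, however, sees only its own share of the market. Our results show that this share governs the form of the bound. For arbitrary demand, polynomial dependence on $1/\alpha$ survives exactly when $\varepsilon=O(\alpha\ln(1/\alpha))$.

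Later work on learning sequential allocation and inventory policies considers complete samples [9], semi-bandit feedback [1] and censored data [8, 16]. The closest work on randomly thinned counts is statistical. Hohn and Veitch [7] studied the inversion of thinning in network measurement. Polyanskiy, Suresh and Wu [14] showed that estimating the probability of a zero count to accuracy $\alpha$ takes $\alpha^{-2\max\{1,\varepsilon\}}$ samples, up to logarithms. This is the estimation problem behind capacity one, and it is polynomial for every $q$. Related exponents arise in predicting unseen species [13, 15], and logarithmic rates are classical in Gaussian deconvolution [6]. We know of no earlier result giving any of the three rates above.

Estimating each class to a fixed absolute accuracy would put $M$ in the exponent. We instead estimate expected sales with a *relative* bias, and show that relative errors do not accumulate over classes. The estimator comes from a smoothing kernel that factors through thinning, and the same kernel produces the hard instances for arbitrary demand. We build it from the critical birth–death process [10], run in complex time. Deriving smooth cutoffs from complex-time bounds is a standard method for spectral multipliers [5], and pairing an approximation scheme with a dual lower bound is familiar from functional estimation [4, 14]. All estimates we need from these methods are proved below.

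## 2 The Capacity Allocation Problem

Classes book in the order $M,\dots,1$, where $M\ge2$. Class $k$ has fare $f_k>0$ and demand $D_k\in\{0,1,\dots\}$ with law $F_k$, and the demands are independent. Let $f=\max_k f_k$ and $\rho=f/\min_k f_k$. A policy sells $u_k\le D_k$ seats to class $k$ without knowing later demands, and sells at most $C$ seats in total. The largest expected revenue is $\mathrm{OPT}$. The *loss* of a policy is $\mathrm{OPT}$ minus its expected revenue, and a policy is *$(1-\alpha)$-optimal* if its loss is at most $\alpha\,\mathrm{OPT}$.

A learner knows $C$, $q$ and the fares. For $N$ independent past flights it observes
$$Y_k^i\sim\mathrm{Binomial}(D_k^i,q),\qquad k\le M,\ i\le N,$$
and it then outputs a policy, possibly at random. We put
$$h_x(d)=\min\{d,x\},\qquad m_k(x)=\mathbb E\,h_x(D_k).$$
Thus $m_k(x)$ is the expected number of sales to class $k$ under booking limit $x$. The letters $K$ and $c$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

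We use the usual dynamic program with a softened capacity constraint. Fix an integer $s\ge1$ and estimated laws $\hat F_k$, with demands $\hat D_k$ and sales functions $\hat m_k$. Write $\nabla U(x)=U(x)-U(x-1)$. On the integers $x\le C$, define
$$U_0(0)=0,\qquad \nabla U_0(x)=f\min\{1,(1-x)^+/s\},$$
$$U_k(x)=\mathbb E\max_{0\le u\le\hat D_k}\{f_ku+U_{k-1}(x-u)\}.$$
The maximization merges $\hat D_k$ copies of $f_k$ into the sorted list of marginal values, so
$$\nabla U_k(x)=\mathbb E\,\mathrm{median}\{\nabla U_{k-1}(x),\,f_k,\,\nabla U_{k-1}(x-\hat D_k)\}.$$
By induction, $\nabla U_k$ is nonincreasing, takes values in $[0,f]$, is $(f/s)$-Lipschitz, and equals $f$ for $x\le1-s$.

Let $\hat\pi$ sell to class $k$ whenever the remaining capacity $x$ satisfies $f_k>\nabla U_{k-1}(x)$. It oversells by fewer than $s$ seats. The *plug-in policy with parameter $s$* follows $\hat\pi$ but stops when the flight is full, and it is a protection level policy. For $s=1$ it coincides with $\hat\pi$ and is optimal for the laws $\hat F_k$.

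## 3 Policies from Relatively Accurate Sales Estimates

Our first theorem bounds the loss of the plug-in policy. The relative error $\eta$ is not multiplied by the number of classes.

**Theorem 1.** *Let $0\le\eta\le1/2$ and $\beta\ge0$.*

*(i) Suppose that $|\hat m_k(x)-m_k(x)|\le\eta\,m_k(x)+\beta C$ for all $k$ and all $x\le C$. Then the plug-in policy with $s=1$ has loss at most $(2\eta+32\rho^2M^2\beta)\,\mathrm{OPT}$.*

*(ii) Suppose that $\sum_{x=1}^y|\hat m_k(x)-m_k(x)|\le\eta\,m_k(y)+\beta$ for all $k$ and all $y\le2C$. Then the plug-in policy with parameter $s\le C$ has loss at most $f(s+6\eta C/s+4M\beta)$.*

*Proof.* For class $k$ and state $x$, let $c_j=(f_k-\nabla U_{k-1}(x-j+1))^+$. This sequence is nonincreasing, is at most $f_k$, has steps at most $f/s$, and vanishes for $j\ge x+s$. Put
$$Q_k(x,d)=\sum_{j\le d}c_j=\sum_{j\ge1}(c_j-c_{j+1})h_j(d),$$
$$e_k(x)=\mathbb E\,Q_k(x,D_k)-\mathbb E\,Q_k(x,\hat D_k)=\sum_{j\ge1}(c_j-c_{j+1})\big(m_k(j)-\hat m_k(j)\big).$$

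Consider a policy $\pi$ that enters class $k$ in state $x_k$. Define its slack by
$$\ell_k=Q_k(x_k,D_k)-\big[f_ku_k+U_{k-1}(x_k-u_k)-U_{k-1}(x_k)\big].$$
Then $\ell_k\ge\sum_{u_k<j\le D_k}c_j\ge0$, and $\ell_k=0$ under $\hat\pi$. Let $J(\pi)$ be the expected revenue plus the expected terminal value $U_0$. Since $D_k$ is independent of $x_k$, telescoping gives
$$J(\pi)=U_M(C)+\sum_k\mathbb E[e_k(x_k)-\ell_k].\tag{1}$$
An optimal policy $\pi^*$ for the true problem has $J(\pi^*)=\mathrm{OPT}$.

*(i)* We have $|e_k(x)|\le\eta\,\mathbb E Q_k(x,D_k)+f\beta C$ and $Q_k(x_k,D_k)\le f_ku_k+\ell_k$. Applying (1) to $\pi^*$ and to $\hat\pi$ bounds the loss by
$$2\eta\,\mathrm{OPT}+2Mf\beta C.\tag{2}$$
Let $m=\sum_km_k(C)$. Accepting every request sells at least $C[1-\prod_k(1-h_C(D_k)/C)]$ seats, so
$$\mathrm{OPT}\ge(f/\rho)\,C(1-e^{-m/C})\ge(f/2\rho)\min\{m,C\}.\tag{3}$$
If $m>C/(8\rho M)$, the claim follows from (2) and (3).

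Suppose then that $m\le C/(8\rho M)$. We may also assume $\beta\le1/(8\rho M)$, since otherwise the claim is trivial. Let $V_k$ be the true value functions. Both $m$ and $\sum_k\hat m_k(C)$ are below $C/(2\rho)$. By concavity, $\nabla V_k(x)$ and $\nabla U_k(x)$ are therefore below $f/\rho$ for $x>C/2$. Hence every decision of $\hat\pi$ is optimal for the true problem unless $\sum_kD_k>C/2$. That event has probability at most $2m/C$.

On $\{0,\dots,C\}$, the recursion gives
$$|V_k-U_k|\le\sum_j\sup|e_j|\le f(\eta m+M\beta C).$$
Measured with the true value functions, each slack of $\hat\pi$ is at most twice this quantity. Identity (1) for the true laws now bounds the loss by
$$\frac{2m}{C}\cdot M\cdot2f(\eta m+M\beta C).$$
By (3), this is at most $(\eta+8\rho M^2\beta)\,\mathrm{OPT}$.

*(ii)* Let $\kappa=2f\eta/s$, and split $c_j=\min\{c_j,\kappa\}+(c_j-\kappa)^+$. Put $A=\mathbb E\sum_{j\le D_k}\min\{c_j,\kappa\}$.

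The hypothesis implies $|\hat m_k(j)-m_k(j)|\le\eta m_k(j)+\beta$, so the first part contributes at most $\eta A+f\beta$ to $|e_k(x)|$. Let $y$ be the number of indices with $c_j>\kappa$. The second part has steps at most $f/s$ and vanishes beyond $y$. It therefore contributes at most
$$(f/s)(\eta m_k(y)+\beta)\le A/2+f\beta.$$
Since $\sum_{j\le D_k}\min\{c_j,\kappa\}\le\kappa u_k+\ell_k$, we obtain
$$\mathbb E|e_k(x_k)|\le\mathbb E[\kappa u_k+\ell_k]+2f\beta .$$
The policy $\pi^*$ sells at most $C$ seats and $\hat\pi$ sells at most $2C$. Thus (1) gives $\mathrm{OPT}-J(\hat\pi)\le3\kappa C+4Mf\beta$. Finally, $U_0\le0$, and dropping the oversold seats costs at most $fs$. ∎

## 4 A Smoothing Kernel That Factors Through Thinning

Matrices are indexed by $\{0,1,\dots\}$. They multiply measures from the right and functions from the left, and we use the norm $\|P\|=\sup_d\sum_n|P(d,n)|$. Row $d$ of the thinning matrix $T_q$ is the Binomial$(d,q)$ law. A law is *mixed Poisson* if it is the law of a Poisson variable with a random mean.

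**Proposition 1.** *Fix $\xi\in(0,1/4]$. For every $\Lambda\ge1$ and $q\in(0,1)$ there are real matrices $S$ and $B$ with the following properties, where $K$ depends only on $\xi$.*

*(a) The rows of $S$ sum to one, $\|S\|\le K$, and $|S(d,n)|\le K\sqrt{\Lambda/d}$ for $d\ge1$.*

*(b) For all $d$ and $y$, $\ \sum_{x=1}^y|(Sh_x)(d)-h_x(d)|\le(K/\Lambda)\,h_y(d)$.*

*(c) $S=T_qB$ and $\|B\|\le Ke^{(1/2+\xi)\varepsilon\Lambda}$.*

*(d) $\|(I-S)T_q\|\le Ke^{-\varepsilon\Lambda/3}$.*

*(e) For every mixed Poisson law $F$, $\ \|F(I-S)\|_1\le Ke^{-(1/2-\xi)\Lambda}$.*

By (b) and (c), smoothed sales are close to true sales and can be estimated from the logs. By (a) and (d), the logs can hardly distinguish a point mass from its smoothed version.

To construct $S$, let $w=\frac{1+z}{2(1-z)}$, which maps the unit disc onto the right half-plane. For $a>0$ and complex $t$ with $\operatorname{Re}t\ge0$, set
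$$g_{a,t}(z)=1-\frac1{aw+t+1/2}.$$
This function is analytic near the closed disc, maps the disc into itself, and fixes $1$. Let $P_{a,t}(d,n)$ be the coefficient of $z^n$ in $g_{a,t}(z)^d$. The rows of $P_{a,t}$ sum to one. In the coordinate $w$, the map $g_{a,t}$ is $w\mapsto aw+t$. It follows that
$$P_{a,t}P_{a',t'}=P_{aa',\,at'+t},\qquad T_q=P_{1/q,\,\varepsilon/2}.\tag{4}$$
For real $t$, $P_{1,t}$ is the transition matrix of the critical linear birth–death process.

**Lemma 1.** *Let $\operatorname{Re}t>0$ and $b=2(a+1/a)(1+|t|)$. Then*
$$\|P_{a,t}\|\le Kb^3\,\frac{|t|+|1-a|}{\operatorname{Re}t},\qquad |P_{a,t}(d,n)|\le\frac{Kb}{\sqrt{d\operatorname{Re}t}}\quad(d\ge1).\tag{5}$$
*For $a=1$ we also have*
$$\sum_nn|P_{1,t}(d,n)|\le b^2d\,\|P_{1,t}\|,\qquad h_x(d)-(P_{1,t}h_x)(d)=\int_0^txP_{1,\tau}(d,x)\,d\tau,\tag{6}$$
*where the integral is along a straight segment.*

*Proof.* Write $g=g_{a,t}$, $t_0=\operatorname{Re}t$ and $r=|t|+|1-a|$. Put
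$$v_0=\frac1{1-z},\qquad v=aw+t+\tfrac12=av_0+\tfrac{1-a}2+t.$$
On the unit circle, $w$ is imaginary and $|v_0|,|v|\ge1/2$. Hence $|v_0|/b\le|v|\le b|v_0|$ there. Direct computation then gives
$$|g|^2=1-\frac{2t_0}{|v|^2}\le\exp\Big(-\frac{2t_0|1-z|^2}{b^2}\Big),$$
$$|azg'-g|=\frac{|(1-a^2)/4-2awt-t^2|}{|v|^2}\le2rb^3|1-z|.$$
Integrating $|g|^d$ over the circle proves the second bound in (5).

Row $0$ is a point mass, so fix $d\ge1$ and let $p_n=P_{a,t}(d,n)$. The sequence $(n-d/a)p_n$ has generating function $(d/a)g^{d-1}(azg'-g)$. Parseval's identity gives
$$A_0^2:=\sum_n|p_n|^2\le\min\{1,\,Kb(dt_0)^{-1/2}\},$$
$$A_1^2:=\sum_n(n-d/a)^2|p_n|^2\le Kd^2r^2b^{11}(dt_0)^{-3/2}.$$
When $d=1$, the last bound uses $t_0\le b$. Split $\sum_n|p_n|$ at $|n-d/a|=\max\{1,A_1/A_0\}$ and apply the Cauchy–Schwarz inequality to each part. This yields
$$\sum_n|p_n|\le K\big(A_0+\sqrt{A_0A_1}\big)\le K\big(1+b^3\sqrt{r/t_0}\big).$$
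Since $r\ge t_0$, this proves (5).

Now let $a=1$. Then $g'=(1+t-tz)^{-2}$, whose coefficients have absolute sum $(|1+t|-|t|)^{-2}\le b^2$. The identity $(g^d)'=dg^{d-1}g'$ gives the first part of (6).

Finally, $x-(P_{1,t}h_x)(d)$ is the coefficient of $z^{x-1}$ in $g^d/(1-z)^2$. Because $\partial_tg=(1-z)^2g'$, its derivative in $t$ is $xP_{1,t}(d,x)$. Integrating from $P_{1,0}=I$ proves the second part. ∎

*Proof of Proposition 1.* Let $\chi$ be a real function such that $e^\lambda\chi(\lambda)$ is a Schwartz function. Fourier inversion, followed by the Cauchy–Schwarz inequality and Plancherel's identity, gives a Schwartz function $\mu_\chi$ with
$$\chi(\lambda)=\int e^{-(1+i\omega)\lambda}\mu_\chi(\omega)\,d\omega,\qquad
\int(1+|\omega|)^4|\mu_\chi|\,d\omega\le K\sum_{j=0}^5\big\|(e^\lambda\chi)^{(j)}\big\|_2 .\tag{7}$$

Put $t_\omega=(1+i\omega)/\Lambda$. The binomial theorem gives a polynomial $L_d$ such that
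$$(1-1/v)^d=1+\int_0^\infty L_d(\lambda)e^{-\Lambda\lambda v}\,d\lambda\qquad(\operatorname{Re}v>0).$$
For $\tau\ge0$, row $d$ of $\int P_{a,\tau+t_\omega}\,\mu_\chi(\omega)\,d\omega$ therefore has generating function
$$\chi(0)+\int_0^\infty L_d(\lambda)\,e^{-\Lambda\lambda(aw+1/2)}\,e^{-\tau\Lambda\lambda}\chi(\lambda)\,d\lambda .$$
For fixed $a$, this matrix is thus a linear function of its *symbol* $e^{-\tau\Lambda\lambda}\chi(\lambda)$, $\lambda\ge0$. In the same sense, $P_{a,\tau}$ has symbol $e^{-\tau\Lambda\lambda}$.

Fix a smooth real function $\varphi$ that equals $1$ on $[0,1]$ and vanishes outside $[-1,1+\xi]$. Define
$$S=\int P_{1,t_\omega}\,\mu_\varphi(\omega)\,d\omega .$$
This matrix, and the matrix $B$ below, are real by conjugate symmetry.

*(a)* This follows from (5) and $\int\mu_\varphi=\varphi(0)=1$.

*(b)* The ratio $|\tau|/\operatorname{Re}\tau$ is constant along the segment from $0$ to $t_\omega$. Hence (5) and (6) give
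$$\sum_{x\le y}|h_x(d)-(P_{1,t_\omega}h_x)(d)|\le\frac K\Lambda(1+|\omega|)^7\min\{d,y\}.$$
Integrate this against $|\mu_\varphi|$.

*(c)* By (5) and $\Lambda\ge1$,
$$\|P_{q,qt_\omega}\|+\|P_{1/q,t_\omega}\|\le K(1+\varepsilon\Lambda)^4(1+|\omega|)^4.\tag{8}$$
Take $\chi(\lambda)=e^{\varepsilon\Lambda\lambda/2}\varphi(\lambda)$ and define
$$B=\int P_{q,qt_\omega}\,\mu_\chi(\omega)\,d\omega.$$
By (4), $T_qB=\int P_{1,\varepsilon/2+t_\omega}\,\mu_\chi\,d\omega$. Its symbol is $\varphi$, so $T_qB=S$. By (7) and (8),
$$\|B\|\le K(1+\varepsilon\Lambda)^9e^{(1+\xi)\varepsilon\Lambda/2}\le Ke^{(1/2+\xi)\varepsilon\Lambda}.$$

*(d)* Suppose $\tau\Lambda\ge2$. The matrix $(I-S)P_{a,\tau}$ has symbol $\chi(\lambda)=e^{-\tau\Lambda\lambda}(1-\varphi(\lambda))$, which vanishes on $[0,1]$. Extend $\chi$ by zero to $\lambda<0$. Then (7) applies and gives
$$(I-S)P_{a,\tau}=\int P_{a,t_\omega}\,\mu_\chi\,d\omega,\qquad\int(1+|\omega|)^4|\mu_\chi|\,d\omega\le K(1+\tau\Lambda)^5e^{-\tau\Lambda}.\tag{9}$$
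With $a=1/q$ and $\tau=\varepsilon/2$, (8) and (9) prove (d) when $\varepsilon\Lambda\ge4$. Otherwise (d) follows from (a).

*(e)* Let $p=\xi/2$ and $\tau=1/2-p$. Dividing the random mean by $p$ gives a law $F'$ with $F=F'T_p$. By (4), $T_p=P_{1/p,1/2}\,P_{1,\tau}$, and $P_{1,\tau}$ commutes with $S$. Hence
$$\|F(I-S)\|_1\le\|P_{1/p,1/2}\|\,\|(I-S)P_{1,\tau}\|.$$
If $\tau\Lambda\ge2$, then (5) and (9) bound this by $K(1+\Lambda)^5e^{-\tau\Lambda}$, which proves (e). Otherwise (e) follows from (a). ∎

## 5 Sampling-based Algorithm for Partially Logged Demand

Given $\Lambda$, the algorithm has three steps.

1. For each class, compute $\tilde m_k(x)=\frac1N\sum_{i=1}^N(Bh_x)(Y_k^i)$.
2. Find a law $\hat F_k$ whose sales function is close to $\tilde m_k$, by solving one of the linear feasibility problems specified below.
3. Output the plug-in policy. If some problem in Step 2 is infeasible, accept requests until the flight is full.

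By Proposition 1(c), $\mathbb E\,\tilde m_k(x)=F_kSh_x$. Each term of the average is at most $x\|B\|$ in absolute value. Except in Theorem 4 we take $\xi=1/4$, and we let $K_0\ge1$ be the corresponding constant in Proposition 1.

**Theorem 2.** *Let $\alpha,\gamma\in(0,1)$. For any capacity, fares and independent demands, the algorithm outputs a $(1-\alpha)$-optimal protection level policy with probability at least $1-\gamma$, provided that*
$$N\ge K\,e^{K\varepsilon/\alpha}\,\frac{\rho^4M^4}{\alpha^2}\ln\frac{\rho M}{\alpha\gamma}.$$

*Proof.* Set $\eta=\alpha/12$, $\Lambda=K_0/\eta$ and $\beta=\alpha/(256\rho^2M^2)$. Define the grid $X=\{\lceil j\beta C\rceil:1\le j\le1/\beta\}$. In Step 2, choose $\hat F_k$ on $\{0,\dots,C\}$ such that
$$|\hat m_k(x)-\tilde m_k(x)|\le\eta\,\hat m_k(x)+\beta C\qquad(x\in X).\tag{10}$$
By Hoeffding's inequality, all sampling errors on the grid are at most $\beta C$ with probability at least $1-\gamma$, once
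$$N\ge2\|B\|^2\beta^{-2}\ln\frac{2M}{\beta\gamma}.\tag{11}$$
The assumed bound on $N$ implies (11), by Proposition 1(c).

By Proposition 1(b), the bias of $\tilde m_k(x)$ is at most $\eta m_k(x)$. On the event just described, the law of $\min\{D_k,C\}$ therefore satisfies (10). Any solution of (10) then obeys
$$|\hat m_k-m_k|\le\eta(m_k+\hat m_k)+2\beta C\quad\text{on }X,$$
which implies $|\hat m_k-m_k|\le3\eta m_k+3\beta C$ there.

Every $x\le C$ exceeds some point of $X\cup\{0\}$ by an amount in $[0,\beta C)$. Both sales functions are nondecreasing and 1-Lipschitz, so $|\hat m_k-m_k|\le3\eta m_k+4\beta C$ for all $x\le C$. Theorem 1(i) bounds the relative loss by $6\eta+128\rho^2M^2\beta=\alpha$. ∎

For a given capacity, the summed form of Proposition 1(b) gives a smaller loss.

**Theorem 3.** *Suppose that $N\ge(MC)^K$ and $K\le(\ln N)/\varepsilon\le C/K$. For any fares and independent demands, the algorithm has loss at most $Kf\sqrt{\varepsilon C/\ln N}$ with probability at least $2/3$.*

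*Proof.* Set $\Lambda=(\ln N)/(8\varepsilon)$, $\eta=K_0/\Lambda\le1/6$ and $s=\lceil\sqrt{C/\Lambda}\rceil$. Then $\|B\|\le K_0N^{1/8}$. In Step 2, choose $\hat F_k$ on $\{0,\dots,2C\}$ such that
$$\sum_{x\le y}|\hat m_k(x)-\tilde m_k(x)|\le\eta\,\hat m_k(y)+1/M\qquad(y\le2C).$$
The probability that some sampling error with $x\le2C$ exceeds $1/(2CM)$ is at most
$$4CM\exp\Big(-\frac N{32C^4M^2\|B\|^2}\Big)\le\frac13 .$$
Outside this event, Proposition 1(b) shows that the law of $\min\{D_k,2C\}$ is feasible. As in the previous proof, any feasible law then satisfies
$$\sum_{x\le y}|\hat m_k(x)-m_k(x)|\le3\eta m_k(y)+3/M.$$
Theorem 1(ii) bounds the loss by $f(s+18\eta C/s+12)\le Kf\sqrt{C/\Lambda}$. ∎

For mixed Poisson demand, which includes Poisson and negative binomial demand, the bias of the same estimator decays exponentially in $\Lambda$.

**Theorem 4.** *Suppose that every $F_k$ is mixed Poisson, and let $\delta>0$. For any capacity and fares, the algorithm outputs a $(1-\alpha)$-optimal policy with probability at least $1-\gamma$, provided that*
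$$N\ge K_{q,\delta}\,(\rho^2M^2/\alpha)^{2/q+\delta}\ln(2/\gamma),$$
*where $K_{q,\delta}$ depends only on $q$ and $\delta$.*

*Proof.* Set $\beta=\alpha/(160\rho^2M^2)$. Take the least $\Lambda\ge1$ for which the bound in Proposition 1(e) is at most $\beta$. The bias of $\tilde m_k(x)$ is then at most $\beta C$ for $x\le C$.

Replace the right side of (10) by $2\beta C$. Under (11), the proof of Theorem 2 gives $|\hat m_k-m_k|\le5\beta C$ on $\{0,\dots,C\}$ with probability at least $1-\gamma$. Theorem 1(i), with $\eta=0$, gives relative loss at most $\alpha$.

By Proposition 1(c),
$$\|B\|\le K_{q,\xi}\,\beta^{-\varepsilon(1+2\xi)/(1-2\xi)}.$$
Since $2+2\varepsilon=2/q$ and $M\le1/\beta$, the assumed bound implies (11) when $\xi$ is small enough. ∎

## 6 Lower Bounds on the Number of Samples

We now show that none of the three rates can be improved, by any learner.

**Theorem 5.** *Consider two classes with $f_1=2$ and $f_2=1$.*

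*(i) Let $\alpha\le c$. A learner that is $(1-\alpha)$-optimal with probability at least $2/3$ on every instance of capacity at most $K/\alpha$ needs*
$$N\ge c\max\{e^{c\varepsilon/\alpha},\,\alpha^{-2}\}.$$

*(ii) Suppose that $K\le(\ln N)/\varepsilon\le C/K$. For every learner there is an instance of capacity $C$ on which, with probability more than $1/3$, the loss is at least $c\sqrt{\varepsilon C/\ln N}$.*

*(iii) Fix $q$ and $\delta>0$. For all sufficiently small $\alpha$, a learner that is $(1-\alpha)$-optimal with probability at least $2/3$ on every mixed Poisson instance needs $N\ge\alpha^{-2/q+\delta}$.*

Throughout, $D_2$ has a fixed law with $\Pr(D_2\ge C)\ge1/2$, for example Poisson with mean $4C$. Only the law of $D_1$ varies. For a measure $G$, we write $G[j]=G(\{0,\dots,j\})$.

**Lemma 2.** *Let $G^+$ and $G^-$ be two laws for $D_1$. Suppose that for $H$ values of $j\in\{0,\dots,C-1\}$, the numbers $G^+[j]$ and $G^-[j]$ lie on opposite sides of $1/2$, each at distance at least $\Delta$ from it. Suppose also that the two laws of the full data set are within total variation distance $1/4$. Then on one of the two instances the learner loses at least $\Delta H/2$ with probability at least $3/8$.*

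*Proof.* When $D_2\ge C$, leaving $p$ seats for class 1 earns at most
$$C+\sum_{j<p}(1-2G[j])$$
in expectation. An optimal $p$ collects all the positive terms and no negative ones. Whatever $p$ is chosen, each of the $H$ indices costs at least $2\Delta$ in one of the instances. So the two losses of any policy sum to at least $\Delta H$.

The sets of policies that lose less than $\Delta H/2$ on the two instances are therefore disjoint. The two success probabilities thus sum to at most $1+1/4$. ∎

*Proof of Theorem 5(i) and (ii).* Let $\Lambda\ge1$ and $C\ge K\Lambda$. Put
$$x=\lfloor C/2\rfloor,\qquad H=\Big\lfloor\frac{\sqrt{x/\Lambda}}{40K_0}\Big\rfloor\ge1,\qquad\sigma=\mathbf 1_x-S(x,\cdot),$$
where $\mathbf 1_x$ is the point mass at $x$. By Proposition 1(a), $\sigma$ has total mass zero, and $|S(x,\cdot)|$ has mass at most $1/20$ on $\{x-H,\dots,x+H-1\}$.

In particular, $\sigma[x]-\sigma[x-1]\ge19/20$. Choose $j_0\in\{x-1,x\}$ with $|\sigma[j_0]|\ge19/40$. Let $W$ be whichever of $\{x-H,\dots,x-1\}$ and $\{x,\dots,x+H-1\}$ contains $j_0$.

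The positive and negative parts $\sigma_\pm$ have a common mass $Z\in[19/20,K_0]$. Put $a=Z-(\sigma_+[j_0]+\sigma_-[j_0])/2$, which lies in $[0,Z]$, and define the laws
$$G^\pm=\frac{\sigma_\pm+a\mathbf 1_0+(Z-a)\mathbf 1_C}{2Z}.$$
They have finite means by (6), and
$$G^\pm[j_0]=\frac12\pm\frac{\sigma[j_0]}{4Z}.$$
Moving from $j_0$ to another $j\in W$ does not cross the atom at $x$, so it changes $G^\pm[j]$ by at most $1/(40Z)$. The first hypothesis of Lemma 2 thus holds on $W$, with $\Delta=1/(11K_0)$.

By Proposition 1(d), $\|(G^+-G^-)T_q\|_1\le K_0e^{-\varepsilon\Lambda/3}$. Lemma 2 now gives the following conclusion.

> If $\Lambda\ge1$, $C\ge K\Lambda$ and $N\le ce^{\varepsilon\Lambda/3}$, then on some instance the loss is at least $c\sqrt{C/\Lambda}$ with probability at least $3/8$.

For (ii), take $\Lambda$ to be a large constant multiple of $(\ln N)/\varepsilon$.

For (i), take $C=\lceil K\Lambda\rceil$. Since $\mathrm{OPT}\le2C$, the relative loss is at least $c/\Lambda$. This exceeds $\alpha$ when $\Lambda$ is a small constant multiple of $1/\alpha$, which gives the exponential bound.

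For the bound $c\alpha^{-2}$, take $C=1$ and let $D_1$ be Bernoulli with mean $1/2\pm5\alpha$. The squared Hellinger distance between these laws is $O(\alpha^2)$, and thinning cannot increase it. Lemma 2 therefore applies when $N\le c\alpha^{-2}$. ∎

*Proof of Theorem 5(iii).* Fix a small $\nu\in(0,1/2)$ and let $n$ be large. Constants in this proof may depend on $\nu$. Let $\Theta$ be Gamma distributed with shape $n$ and rate $\nu$. For $p\in\{q,1\}$, let $Y_p$ be Poisson with mean $p\Theta$, and let $R_p$ be its law. Put
$$z_p=\frac{\nu+p}{\nu+p-i\nu},\qquad\psi=\mathbb E\,e^{i\nu\Theta},$$
so that $|\psi|=2^{-n/2}$. The Gamma integral gives
$$\mathbb E[e^{i\nu\Theta}\mid Y_p=d]=z_p^{\,n+d},\qquad \mathbb E\,|z_p|^{2(n+Y_p)}=\Big(1+\frac\nu{\nu+p}\Big)^{-n}.\tag{12}$$

For a phase $\vartheta$, multiply the density of $\Theta$ by
$$1\pm\tfrac12\operatorname{Re}\big[e^{i\vartheta}(e^{i\nu\Theta}-\psi)\big].$$
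Both factors are nonnegative and have mean one. Under the new densities, $Y_p$ has law $R_p\pm\sigma_p$, where
$$\sigma_p(d)=\tfrac12R_p(d)\operatorname{Re}\big[e^{i\vartheta}(z_p^{\,n+d}-\psi)\big].$$
The laws $R_1\pm\sigma_1$ are mixed Poisson, and their thinnings are $R_q\pm\sigma_q$. Since $\psi$ is the mean of $z_q^{\,n+Y_q}$, (12) gives
$$\sum_d\Big(\sqrt{R_q+\sigma_q}-\sqrt{R_q-\sigma_q}\Big)^2\le2\sum_d\frac{\sigma_q^2}{R_q}\le\Big(1+\frac\nu{\nu+q}\Big)^{-n}.\tag{13}$$

We next separate the two demand laws. By Chebyshev's inequality, some $d\le(1+\nu)n/\nu$ has $R_1(d)\ge c/n$. For this $d$,
$$|z_1|^{n+d}\ge\exp\Big(-\frac{(n+d)\nu^2}{2(1+\nu)^2}\Big)\ge e^{-n\nu/2}\ge2|\psi|.$$
A suitable phase $\vartheta$ therefore gives $\sigma_1(d)\ge ce^{-n\nu/2}/n$. It follows that $|\sigma_1[j]|\ge ce^{-n\nu/2}/n$ for some $j\in\{d-1,d\}$. Take $C=j+1$.

By continuity, there is a Poisson law $R'$ with $\frac13R_1[j]+\frac23R'[j]=\frac12$. The mixed Poisson laws
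$$G^\pm=\tfrac13(R_1\pm\sigma_1)+\tfrac23R'$$
satisfy $G^\pm[j]=\frac12\pm\frac13\sigma_1[j]$. By convexity, (13) also bounds the squared Hellinger distance between their thinnings.

Apply Lemma 2 with $H=1$, and note that $\mathrm{OPT}\le2C\le Kn$. Whenever
$$N\le c\Big(1+\frac{\nu}{\nu+q}\Big)^n,$$
the relative loss on one instance exceeds $\alpha_n=ce^{-n\nu/2}/n^2$ with probability at least $3/8$. Given $\alpha$, choose the largest $n$ with $\alpha_n\ge\alpha$. A successful learner then needs
$$\ln N\ge\Big(\frac2\nu\ln\Big(1+\frac\nu{\nu+q}\Big)-o(1)\Big)\ln\frac1\alpha .$$
The coefficient tends to $2/q$ as $\nu\to0$. ∎

## 7 Conclusion and Extensions

We have found the cost of learning protection levels from a log that covers a known random fraction of the requests. For arbitrary independent demands, the number of flights needed is exponential in $\varepsilon/\alpha$. For mixed Poisson demands, it is polynomial in $1/\alpha$ with exponent $2/q$. One linear estimator attains both rates, and the number of fare classes enters only through a polynomial factor.

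Adding complete sales records need not remove the obstacle. Suppose past flights protected $b$ seats for class 1. In the instances behind the exponential bound and Theorem 5(ii), add $b$ to the capacity and to $D_1$, and let $D_2$ equal the new capacity. Every past flight then has the same sales, and the logged rejections are a thinning of the original $D_1$. The additive lower bound is unchanged, and so is the exponential bound, up to constants, when $b$ is at most half the new capacity. The lower bounds do not cover a seller who experiments by opening the whole cabin to one class.

We have not identified the constant in the exponent of Theorem 2. We also leave open the cases in which $q$ is unknown or the logging of different requests is dependent.

## References

[1] A. Agarwal, R. Ghuge, V. Nagarajan, and Z. Zhuo, *Semi-bandit learning for monotone stochastic optimization*, arXiv:2312.15427.

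[2] P. P. Belobaba, *Application of a probabilistic decision model to airline seat inventory control*, Operations Research **37** (1989), 183–197.

[3] S. L. Brumelle and J. I. McGill, *Airline seat allocation with multiple nested fare classes*, Operations Research **41** (1993), 127–137.

[4] T. T. Cai and M. G. Low, *Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional*, Annals of Statistics **39** (2011), 1012–1041.

[5] X. T. Duong, E. M. Ouhabaz, and A. Sikora, *Plancherel-type estimates and sharp spectral multipliers*, Journal of Functional Analysis **196** (2002), 443–485.

[6] J. Fan, *On the optimal rates of convergence for nonparametric deconvolution problems*, Annals of Statistics **19** (1991), 1257–1272.

[7] N. Hohn and D. Veitch, *Inverting sampled traffic*, IEEE/ACM Transactions on Networking **14** (2006), 68–80.

[8] C. Hssaine and S. R. Sinclair, *The data-driven censored newsvendor problem*, arXiv:2412.01763.

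[9] B. Jin, T. Kesselheim, W. Ma, and S. Singla, *Sample complexity of posted pricing for a single item*, arXiv:2406.00819.

[10] S. Karlin and J. McGregor, *Linear growth, birth and death processes*, Journal of Mathematics and Mechanics **7** (1958), 643–662.

[11] T. H. Lee, W. T. Huh, and R. Levi, *Approximate solutions for the capacity allocation problem*, extended abstract.

[12] K. Littlewood, *Forecasting and control of passenger bookings*, Proceedings of the 12th AGIFORS Symposium, 1972, pp. 95–117.

[13] A. Orlitsky, A. T. Suresh, and Y. Wu, *Optimal prediction of the number of unseen species*, Proceedings of the National Academy of Sciences **113** (2016), 13283–13288.

[14] Y. Polyanskiy, A. T. Suresh, and Y. Wu, *Sample complexity of population recovery*, Proceedings of the Conference on Learning Theory, 2017.

[15] Y. Polyanskiy and Y. Wu, *Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens*, arXiv:1902.05616.

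[16] H. Qin, D. Simchi-Levi, and R. Zhu, *Information limits of multistage inventory control: Learning, valuation, and censoring*, arXiv:2609.37380.

[17] L. W. Robinson, *Optimal and approximate control policies for airline booking with sequential nonmonotonic fare classes*, Operations Research **43** (1995), 252–263.

[18] G. van Ryzin and J. I. McGill, *Revenue management without forecasting or optimization: An adaptive algorithm for determining airline seat protection levels*, Management Science **46** (2000), 760–775.
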